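\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\title{{\bfseries A Short Convergence Proof for Overlapping Schwarz Methods with
Adaptive Face and Edge Coarse Spaces in 3D}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence estimate of Eikeland, Marcinkowski and
Rahman for the additive Schwarz method with their wire basket based and vertex
based adaptive coarse spaces. The setting is theirs: a scalar elliptic problem
in 3D, linear elements on a quasi uniform tetrahedral mesh, one layer of
overlap, and exact solvers. If the smallest eigenvalue $\lambda$ not used in the
coarse space is positive, the condition number is at most $C(1+1/\lambda)$,
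where $C$ depends only on the quasi uniformity of the fine mesh. The proof
subtracts from a given function its unused eigencomponents, extended by zero.
The remainder splits into a coarse part and local parts which are exactly
orthogonal in energy, so none of these parts needs an estimate of its own. One
argument covers both coarse spaces.
\end{abstract}

\section{Introduction}
Two level additive Schwarz methods precondition an elliptic problem by adding up
independent subdomain solves and one coarse solve, cf.\ \cite{TW}. When the
coefficient varies strongly along subdomain boundaries, the coarse space has to
be adapted to it. For linear elements on quasi uniform meshes in 3D, Eikeland,
Marcinkowski and Rahman \cite{EMR} constructed two such spaces from eigenvalue
problems on subdomain faces and edges. Their main result,
\cite[Theorem~5.1]{EMR}, bounds the condition number, for one layer of overlap
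and exact solvers, in terms of the eigenvalue threshold and independently of the
contrast. We give a simpler proof of this theorem, for the same methods and with
no additional assumption.

To see what can be saved, recall how the theorem is proved in \cite{EMR}, which
extends the 2D analysis of Gander, Loneland and Rahman \cite{GLR}. One defines a
coarse interpolant $u_0$ of $u$ and bounds its energy by the minimum principle
for discrete harmonic functions. One then multiplies $u-u_0$ by a partition of
unity, and bounds each product inside its subdomain and in the neighboring ones.
Both steps are carried out once for each coarse space, cf.\
\cite[Lemmas~5.5--5.8]{EMR}. We split $u$ differently, as
\[
 u=(u-z)+z,
\]
where $z$ consists of the unused eigencomponents of $u$ on the interface and is
zero at all other nodes. The function $u-z$ is the sum of a coarse function and
of functions interior to the subdomains, and this sum is orthogonal in energy.
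The function $z$ is measured in a diagonal norm, in which any distribution of
its nodal values among the subdomains is orthogonal. Two applications of the
Pythagorean theorem thus replace the coarse and the local energy estimates. It
remains to bound $z$, and this is done at once for all three eigenvalue problems
of \cite{EMR}.

Spectral coarse spaces for overlapping methods were developed in
\cite{GE,NXDS,SDHNPS}, among other works, and further interface based spaces are
found in \cite{ACMS,AGDSW,HS}. The tools used below are all known. The closest
argument is that of \cite[Lemma~4.1]{GLR}, where $u-z$ already occurs as a
comparison function for the energy of $u_0$, although it is not used to form the
local components. Our two lemmas are condensed forms of the element and
interface estimates in \cite{GLR,EMR}, and are proved here in full. The
orthogonality of discrete harmonic and interior functions is the basis of
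iterative substructuring, cf.\ \cite[Chapter~4]{TW}, and extension by zero is
built into the eigenvalue problems of \cite{AGDSW,YDS}. A bound for an
approximation error in a diagonal or block diagonal norm is known in algebraic
multigrid as a weak approximation property, cf.\ \cite{XZ}, and \cite{KSA} for
spectral coarse spaces. The Cauchy--Schwarz arguments for the extreme
eigenvalues are those of the classical Schwarz theory, cf.\ \cite{DW} and
\cite[Section~2.3]{TW}. Our contribution is the shorter route from these tools
to the theorem.

Sections~\ref{sec:problem}--\ref{sec:coarse} recall from \cite{EMR} the problem,
the preconditioner, and the coarse spaces. The theorem and its proof are in
Section~\ref{sec:convergence}. As the methods are unchanged, we refer to
\cite[Section~6]{EMR} for numerical experiments.

\section{Model problem and its discretization}\label{sec:problem}
Let $\Omega\subset\mathbb{R}^3$ be a bounded polyhedral domain, let
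$f\in L^2(\Omega)$, and let $\alpha\in L^\infty(\Omega)$ satisfy
$\alpha\geq\alpha_0>0$. Let $\mathcal{T}_h$ be a quasi uniform triangulation of
$\Omega$ into closed tetrahedra $\tau$, with largest diameter $h$. We denote by
$V_h$ the space of continuous piecewise linear functions vanishing on
$\partial\Omega$, by $\Omega_h$ the set of nodes in $\Omega$, and by $\phi_x$,
$x\in\Omega_h$, the nodal basis. The discrete solution $u_h\in V_h$ is given by
\[
 a(u_h,v)=\int_\Omega fv\,dx\quad\forall v\in V_h,
 \qquad\text{where}\quad
 a(u,v):=\int_\Omega\alpha\nabla u\cdot\nabla v\,dx .
\]
Replacing $\alpha$ on each $\tau$ by its mean value $\alpha_\tau$ does not
change this problem, and we do so. We write $\|v\|_a^2:=a(v,v)$, and $a_{|D}$
for the form integrated over $D$ only. If $\sigma$ is a node, a fine edge, or a
fine triangle, we set
\[
 \overline{\alpha}_\sigma:=\max\{\alpha_\tau:\ \tau\in\mathcal{T}_h
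 \text{ contains }\sigma\}.
\]

The notation $X\preceq Y$ means $X\leq CY$ with $C$ depending only on the quasi
uniformity constant $\rho:=\max_\tau h^3/|\tau|$. We use two properties of the
mesh:
\begin{equation}\label{eq:mesh}
 \#\{\tau'\in\mathcal{T}_h:\ \tau'\cap\tau\neq\emptyset\}\preceq1,
 \qquad
 \int_\tau|\nabla\phi_x|^2\,dx\preceq h .
\end{equation}
The first holds because these $\tau'$ lie in a ball of radius $2h$ and have
volume at least $h^3/\rho$. The second holds because, for a vertex $x$ of
$\tau$, $|\nabla\phi_x|$ is the area of the opposite triangle divided by
$3|\tau|$.

\section{The additive Schwarz preconditioner}\label{sec:asm}

\subsection{Subdomains and interface}
Let $\Omega$ be divided into nonoverlapping open subdomains
$\Omega_1,\ldots,\Omega_N$ whose closures are unions of elements. The
overlapping subdomain $\Omega_i'$ is the interior of the union of all elements
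that meet $\overline{\Omega}_i$.

As in \cite{EMR}, the interface
$\Gamma=\bigcup_i\partial\Omega_i\setminus\partial\Omega$ is the disjoint union
of open faces, made of fine triangles, open edges, made of fine edges, and
subdomain vertices. These three families are denoted by $\mathcal{F}$,
$\mathcal{E}$, and $\mathcal{V}$. Faces need not be flat, nor edges straight.
The edges and vertices together form the wire basket $\mathcal{W}$. Each face is
bounded by a part of $\mathcal{W}\cup\partial\Omega$, and each edge by points of
$\mathcal{V}\cup\partial\Omega$.

For a face or an edge $G$, let $d_G\in\{2,1\}$ be its dimension, and let
$\mathcal{T}_h(G)$ be the set of closed fine triangles or fine edges that make
up $\overline{G}$. The sets of nodes on $G$, $\mathcal{W}$, and $\Gamma$ are
$G_h$, $\mathcal{W}_h$, and $\Gamma_h$. Nodes on $\partial G$ do not belong to
$G_h$, so the sets $G_h$ are pairwise disjoint.

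\subsection{Subspaces and preconditioned operator}
For $i=1,\ldots,N$, let $V_i$ consist of the functions of $V_h$ that vanish
outside $\Omega_i'$. It contains $\phi_x$ for every
$x\in\Omega_h\cap\overline{\Omega}_i$. Let $V_0=V_0^{(k)}$, $k=1,2$, be one of
the coarse spaces of the next section. With $P_i$ the $a$-orthogonal projection
of $V_h$ onto $V_i$, the preconditioned operator is
\[
 P^{(k)}:=P_0+P_1+\cdots+P_N .
\]

\section{The enriched coarse spaces}\label{sec:coarse}
A function in $V_h$ is called discrete harmonic if it is $a$-orthogonal to every
function in $V_h$ that vanishes on $\Gamma$. For $v\in V_h$, we denote by
$\mathcal{H}v$ the discrete harmonic function equal to $v$ on $\Gamma$.

The eigenvalue problems of \cite{EMR} share the following form. For a face or an
edge $G$, and a set $\mathcal{S}_G\subset\mathcal{T}_h(G)$ specified below, let
\begin{align*}
 a_G(u,v)&:=\sum_{\sigma\in\mathcal{S}_G}\overline{\alpha}_\sigma
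   \int_\sigma\nabla_\sigma u\cdot\nabla_\sigma v\,ds,\\
 b_G(u,v)&:=h^{d_G-2}\sum_{x\in G_h}\overline{\alpha}_x\,u(x)v(x),
\end{align*}
where $\nabla_\sigma$ is the tangential gradient. A finite element function on
$G$ with zero boundary values is identified with its extension by zero to all
other nodes, that is, with an element of
\[
 V_h^0(G):=\operatorname{span}\{\phi_x:\ x\in G_h\}\subset V_h .
\]

\begin{defn}\label{def:eig}
Let $\xi_G^1,\ldots,\xi_G^{M_G}$ be a $b_G$-orthonormal basis of $V_h^0(G)$ such
that
\[
 a_G(\xi_G^j,v)=\lambda_G^j\,b_G(\xi_G^j,v)\quad\forall v\in V_h^0(G),
 \qquad 0\leq\lambda_G^1\leq\cdots\leq\lambda_G^{M_G},
\]
and put $\lambda_G^{M_G+1}:=\infty$. Given an integer $0\leq m_G\leq M_G$, the
eigenfunction $\xi_G^j$ is called selected if $j\leq m_G$, and unused otherwise.
\end{defn}

Each coarse space is determined by a family $\mathcal{G}$ of faces and edges,
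the sets $\mathcal{S}_G$, and an interpolation operator $I$ whose values are
discrete harmonic:
\begin{equation}\label{eq:coarse}
 V_0^{(k)}:=IV_h+
 \operatorname{span}\{\mathcal{H}\xi_G^j:\ G\in\mathcal{G},\ j\leq m_G\}.
\end{equation}
In particular, all coarse functions are discrete harmonic.

\subsection{The wire basket based space}
For $k=1$, take $\mathcal{G}=\mathcal{F}$ and $\mathcal{S}_G=\mathcal{T}_h(G)$
for every face.

\begin{defn}\label{def:IW}
For $u\in V_h$, $Iu=I_{\mathcal{W}}u$ is the discrete harmonic function that
equals $u$ on $\mathcal{W}_h$ and satisfies $a_G(Iu,v)=0$ for all faces $G$ and
all $v\in V_h^0(G)$.
\end{defn}

Then \eqref{eq:coarse} is the space $V_{\mathcal{W}}$ of
\cite[Section~4.1]{EMR}, where $\lambda_G^j$ and $m_G$ are written
$\lambda^j_{\mathcal{F}_{kl}}$ and $m_{kl}$.

\subsection{The vertex based space}
For $k=2$, take $\mathcal{G}=\mathcal{F}\cup\mathcal{E}$. For an edge, let
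$\mathcal{S}_G=\mathcal{T}_h(G)$. For a face, let $\mathcal{S}_G$ consist of the
triangles of $\mathcal{T}_h(G)$ that do not meet $\partial G$, so that $a_G$
depends only on the values at $G_h$.

\begin{defn}\label{def:IV}
For $u\in V_h$, $Iu=I_{\mathcal{V}}u$ is the discrete harmonic function that
equals $u$ on $\mathcal{V}$, vanishes on $\Gamma_h\setminus\mathcal{W}_h$, and
satisfies $a_G(Iu,v)=0$ for all edges $G$ and all $v\in V_h^0(G)$.
\end{defn}

Then \eqref{eq:coarse} is the space $V_{\mathcal{V}}$ of
\cite[Section~4.2]{EMR}, where $\lambda_G^j$ and $m_G$ are written
$\lambda^j_{\mathcal{F}_{kl,I}}$ and $n_{kl}$ for faces, and
$\lambda^j_{\mathcal{E}_k}$ and $m_k$ for edges.

\section{Convergence estimate}\label{sec:convergence}

\begin{thm}[{cf.\ \cite[Theorem~5.1]{EMR}}]\label{thm:main}
In the setting of Sections~\ref{sec:problem}--\ref{sec:coarse}, let $k=1$ or
$k=2$, and put
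\[
 \Lambda:=\max_{G\in\mathcal{G}}\frac{1}{\lambda_G^{m_G+1}} .
\]
Then, with constants depending only on $\rho$,
\[
 (1+\Lambda)^{-1}a(u,u)\preceq a(P^{(k)}u,u)\preceq a(u,u)
 \qquad\forall u\in V_h .
\]
\end{thm}

\begin{remark}
For $k=1$, the number $1+\Lambda$ is the constant $(C_0^{(1)})^2$ of \cite{EMR}.
For $k=2$, the theorem is stated there with $\lambda_G^{m_G}$ in place of
$\lambda_G^{m_G+1}$, although its Lemmas~5.7 and~5.8 have the latter. Since
$\lambda_G^{m_G}\leq\lambda_G^{m_G+1}$, Theorem~\ref{thm:main} covers both
readings. If an unused eigenvalue is zero, the lower bound is read as $0$ and
there is nothing to prove for it. In proving that bound we therefore assume
$\Lambda<\infty$.
\end{remark}

The proof follows two lemmas, both concerning the diagonal norm
\[
 \|v\|_b^2:=h\sum_{x\in\Omega_h}\overline{\alpha}_x\,v(x)^2 .
\]

\begin{lem}\label{lem:norms}
For every $v\in V_h$,
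\[
 \sum_{G\in\mathcal{G}}h^{3-d_G}a_G(v,v)\preceq\|v\|_a^2\preceq\|v\|_b^2 .
\]
\end{lem}
\begin{proof}
For $\sigma\in\mathcal{S}_G$, choose an element $\tau\supset\sigma$ with
$\alpha_\tau=\overline{\alpha}_\sigma$. As $\nabla v$ is constant on $\tau$ and
$h^{3-d_G}|\sigma|\leq h^3\leq\rho|\tau|$, the contribution of $\sigma$ to the
left hand side is at most $\rho\,a_{|\tau}(v,v)$. An element has four triangles
and six edges, so it is chosen at most ten times. This gives the first
inequality. For the second, \eqref{eq:mesh} yields
$a_{|\tau}(v,v)\preceq h\sum_{x\in\tau\cap\Omega_h}\overline{\alpha}_xv(x)^2$,
and in the sum over $\tau$ each node occurs a bounded number of times.
\end{proof}

\begin{lem}\label{lem:z}
For every $u\in V_h$ there are $u_0\in V_0$ and $z\in V_h$ such that
\[
 u=u_0+z\quad\text{on }\Gamma,
 \qquad \|z\|_b^2\preceq\Lambda\|u\|_a^2 .
\]
\end{lem}
\begin{proof}
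The function $u-Iu$ vanishes at all interface nodes outside the sets $G_h$,
$G\in\mathcal{G}$. Expanding its values on each $G_h$ in the eigenbasis, we get
\begin{equation}\label{eq:expansion}
 u=Iu+\sum_{G\in\mathcal{G}}(y_G+z_G)\quad\text{on }\Gamma,
\end{equation}
where $y_G,z_G\in V_h^0(G)$ are combinations of the selected and of the unused
eigenfunctions, respectively. Put $u_0:=Iu+\sum_G\mathcal{H}y_G\in V_0$ and
$z:=\sum_Gz_G$.

Fix $G\in\mathcal{G}$. Then $z_G$ is $a_G$-orthogonal to every other term on the
right of \eqref{eq:expansion}:
\begin{itemize}
\item to $y_G$, by Definition~\ref{def:eig};
\item to $y_{G'}$ and $z_{G'}$ for $G'\in\mathcal{G}\setminus\{G\}$, because no
 simplex of $\mathcal{S}_G$ has a vertex in $G'_h$;
\item to $Iu$, by Definitions~\ref{def:IW} and~\ref{def:IV} (for a face with
 $k=2$, because $Iu$ vanishes on every triangle of $\mathcal{S}_G$).
\end{itemize}
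Hence $a_G(z_G,z_G)\leq a_G(u,u)$. Moreover
$b_G(z_G,z_G)\leq\Lambda\,a_G(z_G,z_G)$, since $z_G$ contains only unused
eigenfunctions. As the sets $G_h$ are disjoint, Lemma~\ref{lem:norms} gives
\[
 \|z\|_b^2=\sum_{G\in\mathcal{G}}h^{3-d_G}b_G(z_G,z_G)
 \leq\Lambda\sum_{G\in\mathcal{G}}h^{3-d_G}a_G(u,u)
 \preceq\Lambda\|u\|_a^2 . \qedhere
\]
\end{proof}

\begin{proof}[{\bfseries Proof of Theorem~\ref{thm:main}}]
Let $p\geq0$ be given by $p^2:=a(P^{(k)}u,u)=\sum_{i=0}^N\|P_iu\|_a^2$.

\emph{Upper bound.} We have $\|P_0u\|_a\leq\|u\|_a$. For $i\geq1$, the identity
$\|P_iu\|_a^2=a_{|\Omega_i'}(u,P_iu)$ gives
$\|P_iu\|_a^2\leq a_{|\Omega_i'}(u,u)$. An element is part of $\Omega_i'$ only
if it meets an element of $\Omega_i$, which by \eqref{eq:mesh} happens for a
bounded number of indices $i$. Thus $p^2\preceq\|u\|_a^2$.

\emph{Lower bound.} For any $v_i\in V_i$, the Cauchy--Schwarz inequality gives
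\begin{equation}\label{eq:cs}
 a\Big(u,\sum_{i=0}^Nv_i\Big)=\sum_{i=0}^Na(P_iu,v_i)
 \leq p\,\Big(\sum_{i=0}^N\|v_i\|_a^2\Big)^{1/2}.
\end{equation}
We apply this to $u-z$ and to $z$, with $u_0$ and $z$ from Lemma~\ref{lem:z}.

Since $u-z-u_0$ vanishes on $\Gamma$, we can write $u-z=u_0+w_1+\cdots+w_N$,
where $w_i\in V_i$ vanishes outside $\Omega_i$. These terms are mutually
$a$-orthogonal, because $u_0$ is discrete harmonic and the $\Omega_i$ are
disjoint. So \eqref{eq:cs} gives
\begin{equation}\label{eq:first}
 a(u,u-z)\leq p\,\|u-z\|_a .
\end{equation}

Next, assign each node of $\Omega_h$ to any one subdomain whose closure contains
it. Let $z_i\in V_i$ equal $z$ at the nodes assigned to $\Omega_i$, and zero at
the others. Then $z=\sum_iz_i$, and
$\sum_i\|z_i\|_a^2\preceq\sum_i\|z_i\|_b^2=\|z\|_b^2$ by Lemma~\ref{lem:norms}.
So \eqref{eq:cs} gives
\begin{equation}\label{eq:second}
 a(u,z)\preceq p\,\|z\|_b .
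\end{equation}

Adding \eqref{eq:first} and \eqref{eq:second}, and using
$\|z\|_a\preceq\|z\|_b\preceq\Lambda^{1/2}\|u\|_a$, we obtain
\[
 \|u\|_a^2\preceq p\,\big(\|u\|_a+\|z\|_b\big)
 \preceq p\,(1+\Lambda^{1/2})\,\|u\|_a .
\]
Therefore $\|u\|_a^2\preceq(1+\Lambda)\,p^2$.
\end{proof}

\begin{remark}
The functions $w_i$ and $z_i$ involve only the nodes assigned to $\Omega_i$.
The theorem therefore holds, with the same proof, if each $V_i$, $i\geq1$, is
reduced to the span of the corresponding $\phi_x$. The first level is then a
block Jacobi method.
\end{remark}

\begin{thebibliography}{10}

\bibitem{DW}
{\sc M.~Dryja and O.~B. Widlund}, {\em Domain decomposition algorithms with
small overlap}, SIAM J. Sci. Comput., 15 (1994), pp.~604--620.

\bibitem{EMR}
{\sc E.~Eikeland, L.~Marcinkowski, and T.~Rahman}, {\em Overlapping {S}chwarz
methods with adaptive coarse spaces for multiscale problems in 3{D}},
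arXiv:1611.00968 (2016). Numbered references are to this preprint.

\bibitem{GE}
{\sc J.~Galvis and Y.~Efendiev}, {\em Domain decomposition preconditioners for
multiscale flows in high-contrast media}, Multiscale Model. Simul., 8 (2010),
pp.~1461--1483.

\bibitem{GLR}
{\sc M.~J. Gander, A.~Loneland, and T.~Rahman}, {\em Analysis of a new
harmonically enriched multiscale coarse space for domain decomposition methods},
arXiv:1512.05285 (2015).

\bibitem{ACMS}
{\sc A.~Heinlein, A.~Klawonn, J.~Knepper, and O.~Rheinbach}, {\em Multiscale
coarse spaces for overlapping {S}chwarz methods based on the {ACMS} space in
2{D}}, Electron. Trans. Numer. Anal., 48 (2018), pp.~156--182.

\bibitem{AGDSW}
{\sc A.~Heinlein, A.~Klawonn, J.~Knepper, and O.~Rheinbach}, {\em Adaptive
{GDSW} coarse spaces for overlapping {S}chwarz methods in three dimensions},
SIAM J. Sci. Comput., 41 (2019), pp.~A3045--A3072.

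\bibitem{HS}
{\sc A.~Heinlein and K.~Smetana}, {\em A fully algebraic and robust two-level
{S}chwarz method based on optimal local approximation spaces},
arXiv:2207.05559 (2022).

\bibitem{KSA}
{\sc O.~A. Krzysik, B.~S. Southworth, and H.~Al~Daas}, {\em Two-level
convergence of algebraic multigrid with overlapping smoothers and spectral
coarse grids}, arXiv:2606.18404 (2026).

\bibitem{NXDS}
{\sc F.~Nataf, H.~Xiang, V.~Dolean, and N.~Spillane}, {\em A coarse space
construction based on local {D}irichlet-to-{N}eumann maps}, SIAM J. Sci.
Comput., 33 (2011), pp.~1623--1642.

\bibitem{SDHNPS}
{\sc N.~Spillane, V.~Dolean, P.~Hauret, F.~Nataf, C.~Pechstein, and
R.~Scheichl}, {\em Abstract robust coarse spaces for systems of {PDE}s via
generalized eigenproblems in the overlaps}, Numer. Math., 126 (2014),
pp.~741--770.

\bibitem{TW}
{\sc A.~Toselli and O.~B. Widlund}, {\em Domain Decomposition Methods:
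Algorithms and Theory}, vol.~34 of Springer Series in Computational Mathematics,
Springer, 2005.

\bibitem{XZ}
{\sc J.~Xu and L.~T. Zikatanov}, {\em Algebraic multigrid methods}, Acta Numer.,
26 (2017), pp.~591--721.

\bibitem{YDS}
{\sc Y.~Yu, M.~Dryja, and M.~Sarkis}, {\em From additive average {S}chwarz
methods to non-overlapping spectral additive {S}chwarz methods},
arXiv:2012.13610 (2020).

\end{thebibliography}

\end{document}
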